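# Chi-squared tests for exponentially many subpopulations in high-dimensional logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Lee and Park (2023) test whether a covariate has zero effect, or a common effect, across $G$ subpopulations in a sparse logistic regression model. Their chi-squared approximations require $G^{7/2}=o(m)$, where $m$ is the smallest subpopulation sample size, and conditions that ensure consistent variable selection. We construct modified Wald statistics, computable in polynomial time, whose chi-squared approximations hold when
$$s^2\log(epG)\{\log(ep)+\min(s,\log G)\}=o(m).$$
Here $p$ is the number of covariates and $s$ is a known bound on the number that matter in at least one subpopulation. We assume random sub-Gaussian covariates and information matrices with eigenvalues bounded below. No minimum signal strength or similarity between subpopulations is needed. The tests have asymptotically at least the power of the ideal Wald test. For fixed $p\ge s\ge2$ our condition reads $\log G=o(m)$, and we prove that no test has these guarantees uniformly over the model once $\log G$ exceeds a constant multiple of $m$.

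---

Data collected from many tissues, hospitals or regions raise two questions about each covariate: whether it matters anywhere, and whether its effect is the same everywhere. For binary responses and high-dimensional covariates, Kim, Lee and Park [1] answer both by debiasing a fused group Lasso. Their main results (Theorems 4 and 5) are chi-squared approximations for a diverging number $G$ of subpopulations, under $G^{7/2}=o(m)$. They also assume bounded $\ell_1$ norms of the coefficient vectors, minimum signal strengths, and a restriction on the correlation between relevant and irrelevant covariates. Our comparison is with these assumptions as described in their main text.

A large $G$ is difficult because a chi-squared statistic fluctuates on the scale $\sqrt G$, whereas the errors in its $G$ summands accumulate. Each summand must be centred to within about $G^{-1/2}$, which is far more than asymptotic normality provides.

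Debiased estimators for one population were developed in [2–4], and [5] gives optimality theory for binary responses. Chi-squared inference for a growing group of coefficients in linear models is studied in [6, 7]. The conditions of [7], where all tasks share a Gaussian design, include $sG=o(m)$. Liu et al. [8] use a cross-fitted first-order correction to test significance across generalized linear models. Homogeneity tests with many groups and low-dimensional parameters appear in [9, 10]. To our knowledge, no earlier chi-squared theorem for these hypotheses in a high-dimensional logistic model lets $G$ grow faster than a power of $m$.

We allow $G$ to be exponentially large, and we show that this is the limit. If $\log G=O(\log p)$, our rate condition reduces to the usual one-population condition $s\log(ep)=o(\sqrt m)$. If $p$ is fixed, it allows $G=e^{o(m)}$. We also prove a power guarantee. The statistics differ from those of [1], and we make no new claim about theirs.

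Our construction uses several existing ideas. The bias correction is a form of higher-order orthogonalization [11–13]. Its expansion over rooted trees, with independent data at each vertex, is essentially the device of Bonhomme, Jochmans, Newey and Weidner [12]. Related Taylor corrections, including ones of growing order, appear in [14, 15], and [16] develops an infinite-order correction for average effects in panels. Our contributions are the following.

- We control the correction when its order is as large as $o(m)$ and the working model omits relevant covariates, with no loss of first-order precision.
- We give a screening step that misses only covariates whose total squared standardized effect is of order $\sqrt G$, up to logarithms. This replaces selection consistency.
- We prove that valid tests can be powerless against strong alternatives when $\log G\ge C_*m$.

Section "Method and theory" presents the tests and their properties. Section "Implementation" discusses computation, and Section "Conclusion" lists limitations. All proofs are in the Supplementary material.

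## Method and theory

Let $\sigma(t)=1/(1+e^{-t})$, and let $e_k$ be the $k$th coordinate vector. We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of a matrix or multilinear map. The space $\mathbb R^I$ consists of vectors supported on $I$. Let $\chi^2_f(\nu)$ be a chi-squared variable with $f$ degrees of freedom and noncentrality $\nu$, and let $\chi^2_{f,\alpha}$ be the upper $\alpha$-quantile of $\chi^2_f=\chi^2_f(0)$. Unless stated otherwise, $C,c>0$ depend only on the constant $\kappa$ below and may change between lines.

### Setting and problem

There are $G\ge2$ independent samples. Sample $g$ consists of $n_g$ independent copies of $(x^{(g)},y^{(g)})\in\mathbb R^p\times\{0,1\}$, with
$$P(y^{(g)}=1\mid x^{(g)})=\sigma(x^{(g)\top}\beta^{(g)}).$$
Put $m=\min_g n_g$, $S=\{k:\beta^{(g)}_k\ne0\text{ for some }g\}$ and
$$\Sigma^{(g)}=E\big[\sigma'(x^{(g)\top}\beta^{(g)})\,x^{(g)}x^{(g)\top}\big].$$
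Fix a coordinate $j$ and write $\theta_g=\beta_j^{(g)}$. The two null hypotheses are
$$H^{\rm sig}:\ \theta_1=\dots=\theta_G=0,\qquad H^{\rm hom}:\ \theta_1=\dots=\theta_G .$$

**Condition 1.** For a known integer $1\le s\le p$ and a known constant $\kappa\ge1$, we have $|S|\le s$ and, for all $g$ and all unit vectors $u$,
$$E\exp\{(u^\top x^{(g)})^2/\kappa^2\}\le2,\qquad u^\top\Sigma^{(g)}u\ge1/\kappa .$$

Let $\mathcal P$ be the class of models satisfying Condition 1. The covariate laws are unknown and may differ between subpopulations. The sample sizes may be unbalanced, and $(\Sigma^{(g)})^{-1}$ may be dense. Define
$$L=\log(ep),\quad \Lambda=\log(epG),\quad K=\lceil\log G\rceil,\quad R=\min(s,K).$$

**Condition 2.** $\rho:=s^2\Lambda(L+R)/m\to0$.

Set $J=\lceil\log(1/\rho)\rceil$ and $N_g=\lfloor n_g/J^2\rfloor$. Then $J\to\infty$ and $J^b\rho\to0$ for every fixed $b$. Under Condition 2, all assertions are for sufficiently small $\rho$, and all limits are uniform over $\mathcal P$ and $j$. Each step below uses observations that no earlier step has used.

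### The penalization method

Take $N_g$ observations from sample $g$. With $\lambda_g=(J\Lambda/N_g)^{1/2}$, minimize
$$\frac1{N_g}\sum_i 1\{\|x_i\|_\infty^2\le JL\}\big\{\log(1+e^{x_i^\top b})-y_ix_i^\top b\big\}+\lambda_g\|b\|_1 .$$
Keep the $s$ coordinates of largest absolute value and set the others to zero. Call the result $\tilde\beta^{(g)}$, and call the retained index set $\tilde S_g$. The following bound is of a standard type [17].

**Lemma 1.** *Under Conditions 1–2, with probability tending to one, $\|\tilde\beta^{(g)}-\beta^{(g)}\|\le C\sqrt s\,\lambda_g$ for all $g$.*

### Debiased test

**Correction of order $K$.** We describe this step for one subpopulation and omit $g$. A *block of sizes $(M,N)$* consists of disjoint folds $F_0,F_1,\dots,F_K$ with
$$|F_0|=M\ge N,\qquad |F_l|=\lceil N(K^{-1}+2^{-l})\rceil\quad(1\le l\le K).$$
Given a set $A$ with $|A|\le s$, put $I=A\cup\tilde S$ and
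$$\iota=1\{\|x\|_\infty^2\le JL,\ \|x_I\|^2\le Js\},\qquad \eta=x^\top\tilde\beta,\qquad c_r=\sigma^{(r)}(\eta)/r! .$$
Let $\mathbb P_l[f]$ be the average of $\iota f$ over $F_l$, and let $\hat\Sigma=\mathbb P_0[c_1xx^\top]$. Following [4], for a coordinate $k$ let $\hat u_k$ solve
$$\min_u\ u^\top\hat\Sigma u\quad\text{subject to}\quad\|\hat\Sigma u-e_k\|_\infty\le(J\Lambda/M)^{1/2},\quad \mathbb P_0[(u^\top x)^2]\le8\kappa^4. \tag{1}$$
Write $z=\hat u_k^\top x$ and $\delta=\beta-\tilde\beta$. The usual debiased estimator satisfies
$$\check b_k:=\tilde\beta_k+\mathbb P_0[z\{y-\sigma(\eta)\}]=\beta_k+Z+h(\delta), \tag{2}$$
where
$$Z=\mathbb P_0[z\{y-\sigma(x^\top\beta)\}],\qquad h(v)=\mathbb P_0[z\{\sigma(\eta+x^\top v)-\sigma(\eta)\}]-v_k .$$

The function $h$ is observable. We estimate $h(\delta)$ from the other folds. On $\mathbb R^I$, the Taylor coefficients of $h$ are
$$h_1[v]=(\hat\Sigma\hat u_k-e_k)^\top v,\qquad h_r[v_1,\dots,v_r]=\mathbb P_0\Big[zc_r\prod_{i=1}^r x^\top v_i\Big]\quad(r\ge2).$$
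For $1\le l\le K$, define maps with values in $\mathbb R^I$ by
$$\Phi_{l,0}=\hat\Sigma_{II}^{-1}\mathbb P_l[x_I\{y-\sigma(\eta)\}],\qquad \Phi_{l,1}[v]=v-\hat\Sigma_{II}^{-1}\mathbb P_l[c_1x_I\,x^\top v],$$
$$\Phi_{l,r}[v_1,\dots,v_r]=-\hat\Sigma_{II}^{-1}\mathbb P_l\Big[c_rx_I\prod_{i=1}^r x^\top v_i\Big]\quad(r\ge2).$$

Let $\mathcal T$ be a rooted tree with ordered children and $d(\mathcal T)\ge1$ non-root vertices. Label these vertices $1,\dots,d(\mathcal T)$ in depth-first order, and evaluate the tree from the leaves upward. Vertex $l$, if it has $r$ children, applies $\Phi_{l,r}$ to their values. The root, if it has $r$ children, applies $h_r$. Call the resulting number $\hat\Psi(\mathcal T)$, and define
$$\hat b_k=\check b_k-\sum_{1\le d(\mathcal T)\le K}\hat\Psi(\mathcal T). \tag{3}$$
If (1) is infeasible or $\hat\Sigma_{II}$ is singular, set $\hat b_k=0$ and $\hat u_k=0$.

**Theorem 1.** *Assume Conditions 1–2, and fix $\tilde\beta$ satisfying the bound of Lemma 1. Consider a block with $N_g/R\le N\le N_g$ and a set $A$ chosen independently of the block. Put $\tau^2=sJ\Lambda/N$ and $q=8\lceil L\rceil$. There is an event, determined by the covariates in $F_0$ and of probability at least $1-Cp^2e^{-cJ\Lambda}$, on which the following hold for every $k$. Conditionally on these covariates, $\hat b_k-\beta_k=Z+\Delta$, where $Z$ is centred and independent of $\Delta$, and*

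1. $|E\Delta|\le C\tau(\|\beta_{I^c}\|+\tau/G)$;
2. $\|Z\|_{L^{q'}}\le C(q'/M)^{1/2}$ *and* $\|\Delta-E\Delta\|_{L^{q'}}\le CJ^2(\rho q'/N)^{1/2}$ *for* $2\le q'\le q$;
3. $c\le\hat u_k^\top\hat\Sigma\hat u_k\le(1+o(1))(\Sigma^{-1})_{kk}$ *and* $M\operatorname{Var}Z=(1+o(1))\,\hat u_k^\top\hat\Sigma\hat u_k$.

Thus the bias due to nonlinearity carries a factor $1/G$. The rest comes from covariates outside $I$, which we control next.

**Screening.** Start from $A=\emptyset$. In each round, use two new blocks per subpopulation to compute two versions $\hat b^{(g)}_k,\hat b'^{(g)}_k$ of (3) for every $k$. Replace $A$ by the indices of the $s$ largest values of
$$W_k=\sum_{g=1}^G n_g\,\hat b^{(g)}_k\,\hat b'^{(g)}_k .$$
Run $R$ rounds with $M=N=\lceil N_g/R\rceil$ and then one round with $M=N=N_g$. Let $\hat S$ be the final set. The iteration resembles hard thresholding pursuit [18].

**Theorem 2.** *Under Conditions 1–2, with probability tending to one,*
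$$\max_{k\notin\hat S}\ \sum_{g=1}^G n_g(\beta_k^{(g)})^2\le CJ^4L\sqrt G .$$

**Test statistics.** A block uses at most $M+3N$ observations, so the preceding steps use at most $25N_g$ from sample $g$. Form $J$ further blocks of sizes $(M_g,N_g)$, where
$$M_g=\lfloor\{n_g-(25+3J)N_g\}/J\rfloor .$$
Note that $JM_g/n_g\to1$. In block $i$, apply (3) with $A=\hat S$ and $k=j$, obtaining $\hat b_{gi}$, $\hat u_{gi}$ and $\hat\Sigma_{gi}$. Put
$$\hat b_g=\frac1J\sum_i\hat b_{gi},\qquad \hat v_g=\frac1{J^2M_g}\sum_i\hat u_{gi}^\top\hat\Sigma_{gi}\hat u_{gi},\qquad \hat w_g=\frac{\sum_i(\hat b_{gi}-\hat b_g)^2}{J(J-1)} .$$
With $U=\sum_g(\hat w_g/\hat v_g-1)$, define for $\vartheta\in\mathbb R^G$
$$T_{\rm sig}(\vartheta)=\sum_g\frac{(\hat b_g-\vartheta_g)^2}{\hat v_g}-U,\qquad T_{\rm hom}(\vartheta)=\min_{a\in\mathbb R}\sum_g\frac{(\hat b_g-\vartheta_g-a)^2}{\hat v_g}-U .$$
Both are set to zero if some $\hat v_g=0$. The first terms are Wald statistics of the form used in [1]. Subtracting $U$ removes the diagonal products, as in [19], so the variances $\hat v_g$ need only be consistent.

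Below, $\bullet$ stands for sig or hom, with $f_{\rm sig}=G$ and $f_{\rm hom}=G-1$.

**Theorem 3 (main result).** *Under Conditions 1–2,*
$$\sup_{x}\big|P(T_\bullet(\theta)\le x)-P(\chi^2_{f_\bullet}\le x)\big|\to0 .$$

Under $H^\bullet$ we have $T_\bullet(0)=T_\bullet(\theta)$, which gives the following.

**Corollary 1.** *Under Conditions 1–2, for fixed $\alpha\in(0,1)$, the test that rejects when $T_\bullet(0)>\chi^2_{f_\bullet,\alpha}$ has rejection probability tending to $\alpha$, uniformly over $H^\bullet$.*

Let $V_g=[(\Sigma^{(g)})^{-1}]_{jj}/n_g$. The *ideal Wald test* observes independent $N(\theta_g,V_g)$ variables with known variances. Its noncentralities are
$$\nu_{\rm sig}=\sum_g\theta_g^2/V_g,\qquad \nu_{\rm hom}=\min_a\sum_g(\theta_g-a)^2/V_g .$$

**Theorem 4.** *Under Conditions 1–2, for fixed $\alpha\in(0,1)$,*
$$P\big(T_\bullet(0)>\chi^2_{f_\bullet,\alpha}\big)\ge P\big(\chi^2_{f_\bullet}(\nu_\bullet)>\chi^2_{f_\bullet,\alpha}\big)-o(1).$$
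*In particular, the power tends to one if $\nu_\bullet/\sqrt G\to\infty$.*

### Limits of testing

The next theorem applies to all tests, regardless of computational cost.

**Theorem 5.** *There are absolute constants $\kappa_0$ and $C_*$ with the following property. Let $\kappa\ge\kappa_0$, $j=1$ and $n_1=\dots=n_G=m\to\infty$. Let $\varphi_m$ be tests with $\limsup_m\sup E\varphi_m\le\alpha$, the supremum being over models in $\mathcal P$ that satisfy $H^{\rm sig}$.*

*(a) If $p\ge s\ge2$ and $\log G\ge C_*m$, then*
$$\limsup_m\ \inf\{E\varphi_m:\text{ models in }\mathcal P\text{ with }\nu_{\rm hom}\ge G^{0.55}\}\le\alpha .$$

*(b) If $G$ is fixed, $2\le s\le p^{1/3}$ and $\liminf s\log p/\sqrt m>0$, the same holds with $G^{0.55}$ replaced by some positive constant.*

Since $H^{\rm sig}$ implies $H^{\rm hom}$ and $\nu_{\rm sig}\ge\nu_{\rm hom}$, the theorem covers both testing problems. For fixed $p\ge s\ge2$, the guarantees of Corollary 1 and Theorem 4 are therefore attainable when $\log G=o(m)$ and unattainable when $\log G\ge C_*m$. Part (a) uses moment matching in the manner of [20]. Part (b) adapts the familiar argument of [5] and shows that Condition 2 cannot be weakened for fixed $G$ in that sparsity range.

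## Implementation

The procedure has three stages.

1. Compute the $G$ thresholded Lasso estimators.
2. Run the $R+1$ screening rounds.
3. Compute the $J$ final estimates in each subpopulation and form $T_\bullet(0)$.

Every optimization problem is convex. At most $4^d$ ordered rooted trees have $d$ non-root vertices, so (3) has at most $6G^{1.4}$ terms. Each vertex requires one pass through a fold, and no tensor is stored. The coefficients $c_r$ are polynomials in $\sigma(\eta)$, obtained recursively from $\sigma'=\sigma(1-\sigma)$. The number of convex programs and other arithmetic operations is therefore polynomial in $p$ and $\sum_g n_g$.

## Conclusion

Under Conditions 1–2, significance and homogeneity can be tested with chi-squared critical values and at least the power of the ideal Wald test. For fixed $p\ge s\ge2$, the admissible number of subpopulations rises from $o(m^{2/7})$ to $e^{o(m)}$, and it cannot reach $e^{C_*m}$.

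We do not claim that Condition 2 is necessary when $G$ grows together with $s$ or $p$. Theorem 5(a) is a worst-case statement, and its covariate law depends on $G$. The procedure needs $s$ and $\kappa$ as inputs, and its sample splitting is designed for asymptotic analysis. We have not studied its finite-sample performance.

## Supplementary material

### S1. Preliminaries and proof of Lemma 1

We use Bernstein's inequality [21, Theorem 2.10]. If $E|X|^r\le r!\,vb^{r-2}$ for all $r\ge2$, then an average of $n$ independent copies of $X$ lies within $C(\sqrt{vu/n}+bu/n)$ of $EX$ with probability at least $1-2e^{-u}$.

Under Condition 1, this applies with $v,b\le C$ to a bounded variable times one or two unit linear forms in $x$. A net argument gives the deviation bound $C\{\sqrt{(s+u)/n}+(s+u)/n\}$ for the corresponding vectors and matrices indexed by $I$. Integrating these tails gives the $L^{q'}$ bounds $C\sqrt{q'/n}$ for scalars and $C\sqrt{(s+q')/n}$ for vectors and matrices, provided $n\ge s+q'$.

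Since $|\sigma''|\le\sigma'\le1/4$, we have $\sigma'(a+b)\ge e^{-|b|}\sigma'(a)$. Also $|\sigma|\le1$ on the complex strip $|\operatorname{Im}\zeta|\le\pi/2$. Cauchy's estimate gives $|c_r|\le1$, and the Taylor series of $\sigma$ about any real point converges uniformly within distance one.

*Proof of Lemma 1.* Omit $g$ and let $\mathcal L$ be the unpenalized loss. Since
$$P(\|x\|_\infty^2>JL)\le2pe^{-JL/\kappa^2}\to0,$$
Cauchy–Schwarz shows that $E\nabla^2\mathcal L(\beta)$ has smallest eigenvalue at least $1/(2\kappa)$. The score remains centred because the truncation depends only on $x$. Outside an event of probability $Cp^2e^{-cJ\Lambda}$, we have $\|\nabla\mathcal L(\beta)\|_\infty\le\lambda/2$, and each entry of $\nabla^2\mathcal L(\beta)$ is within $\lambda$ of its mean.

Suppose the penalized objective at $\beta+v$ does not exceed its value at $\beta$. Then
$$0\le\mathcal L(\beta+v)-\mathcal L(\beta)-\nabla\mathcal L(\beta)^\top v\le\tfrac\lambda2(3\|v_S\|_1-\|v_{S^c}\|_1),$$
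so $\|v\|_1\le4\sqrt s\|v\|$. If $\|v\|=C'\sqrt s\lambda$, every retained observation satisfies
$$|x^\top v|\le4C's\lambda\sqrt{JL}=O(J^2\sqrt\rho)\le1.$$
The middle expression is then at least $(2e)^{-1}\{1/(2\kappa)-16s\lambda\}\|v\|^2$. As $s\lambda\to0$, this exceeds $\frac32\sqrt s\lambda\|v\|$ for large $C'$, a contradiction. By convexity, the minimizer is within $C'\sqrt s\lambda$ of $\beta$. Thresholding at most doubles the error, and a union bound over $g$ completes the proof. ∎

### S2. Proof of Theorem 1

Let $\mathbb P[f]=E[\iota f]$ for a new observation, with $\tilde\beta$ and $I$ fixed. Put
$$a=\sqrt{Js},\qquad t=C_0(\tau^2+LK/N)^{1/2},$$
where $C_0\ge1$ is chosen in Step 3. We have $\|\delta\|\le C\tau$. Since $N\ge m/(2RJ^2)$, $R\le s$ and $K\le\Lambda$,
$$t\le at\le CC_0J^2\sqrt\rho\to0,\qquad t^2\le2C_0^2K\tau^2. \tag{S1}$$

**Step 1: a population root.** By Markov's inequality and the bound in S1, $P(\iota=0)\to0$. Also $|c_1-\sigma'(x^\top\beta)|\le|x^\top\delta|$. Hence $\tilde\Sigma=\mathbb P[c_1xx^\top]$ satisfies $\|\tilde\Sigma-\Sigma\|\to0$ and $\|\tilde\Sigma^{-1}\|\le2\kappa$.

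On $\mathbb R^I$ consider
$$\Gamma(v)=\mathbb P[x_I\{y-\sigma(\eta+x^\top v)\}].$$
The map $v\mapsto v+\tilde\Sigma_{II}^{-1}\Gamma(v)$ has derivative of norm at most $C\|v\|$. It is therefore $\frac12$-Lipschitz on a ball of fixed radius about zero. It moves $\delta_I$ by at most $C\|\delta_{I^c}\|$, and $\delta_{I^c}=\beta_{I^c}$. By the contraction principle, $\Gamma$ has exactly one zero $v^*$ in that ball, and
$$\|\delta-v^*\|\le C\|\beta_{I^c}\|,\qquad\|v^*\|\le C\tau. \tag{S2}$$
This vector does not depend on the block. Write $w=\delta-v^*$ and $\psi=\min(1,|x^\top v^*|+|x^\top\delta|)$.

**Step 2: the event for $F_0$.** With the stated probability, the following hold.

- (i) $\|\hat\Sigma_{II}-\tilde\Sigma_{II}\|=o(1)$ and $\max_k\hat\Sigma_{kk}\le C$.
- (ii) For every $k$, the vector $u=\tilde\Sigma^{-1}e_k$ is feasible in (1), and $u^\top\hat\Sigma u=(\Sigma^{-1})_{kk}+o(1)$.
- (iii) $\mathbb P_0[(x^\top v)^4]\le C\|v\|^4$ for all $v\in\mathbb R^I$.
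- (iv) $\mathbb P_0[\psi^2(x^\top w)^2]\le C\tau^2\|w\|^2$.

Items (i) and (ii) follow from S1 and $\mathbb P[(u^\top x)^2]\le4\kappa^4$.

For (iii), take a unit vector $v\in\mathbb R^I$ and $X=\iota(x^\top v)^4$. For $r\ge2$,
$$EX^r\le a^{2(r-2)}E(x^\top v)^{2r+4}\le r!\,C^ra^{2(r-2)} .$$
Apply Bernstein's inequality at level $Cs+J\Lambda$ on a $\frac12$-net of size $5^{2s}$. The deviation is $O(\tau+a^2\tau^2)=o(1)$. The bound extends to all $v$ because $(\mathbb P_0[(x^\top v)^4])^{1/4}$ is a seminorm.

For (iv), assume $w\ne0$ and put $X=\iota\psi^2(x^\top w)^2/\|w\|^2$. Since $\psi\le1$ and $E\psi^4\le C\tau^4$, Cauchy–Schwarz gives $EX^r\le r!\,C^r\tau^2$ for $r\ge1$. Apply Bernstein's inequality at level $J\Lambda$.

From now on, condition on covariates in $F_0$ satisfying (i)–(iv). The variable $Z$ depends only on the responses in $F_0$, while $\Delta$ depends only on the other folds. Hoeffding's inequality and the second constraint in (1) give the moment bound for $Z$.

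The upper bound in assertion 3 follows from (ii) and $(\Sigma^{-1})_{kk}\ge c$. The lower bound follows from
$$\tfrac12\le|e_k^\top\hat\Sigma\hat u_k|\le(\hat\Sigma_{kk}\,\hat u_k^\top\hat\Sigma\hat u_k)^{1/2}.$$
When $\iota=1$, we have $|x^\top\delta|\le\sqrt{2sJL}\,\|\delta\|\le CJ^2\sqrt\rho$. Thus $\sigma'(x^\top\beta)/c_1\to1$ uniformly on $\{\iota=1\}$, which proves the variance formula.

The vector $w$ has at most $3s$ nonzero entries. The mean value theorem, (1), (iv) and (S2) give
$$|h(\delta)-h(v^*)|\le\|\hat\Sigma\hat u_k-e_k\|_\infty\|w\|_1+\mathbb P_0[|z|\,\psi\,|x^\top w|]\le C\tau\|\beta_{I^c}\|. \tag{S3}$$

**Step 3: bounds at a vertex.** By (1), $\|h_1\|\le\sqrt2\tau$. By Hölder's inequality and (iii), $\|h_r\|\le Ca^{r-2}$ for $r\ge2$. Hence
$$\|h_r\|\le Ct^{2-r}\qquad(r\ge1). \tag{S4}$$
Let $\Phi_r=E\Phi_{l,r}$, which is obtained by replacing $\mathbb P_l$ with $\mathbb P$. We claim that, with $\epsilon=1/16$,
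$$\|\Phi_r\|\le\big\|\,\|\Phi_{l,r}\|\,\big\|_{L^q}\le\epsilon\,t^{1-r}\qquad(r\ge0). \tag{S5}$$
The first inequality is Jensen's. For the second, note that
$$\{(s+q)/|F_l|\}^{1/2}\le Ct/C_0\to0 .$$

- For $r=0$, the mean has norm at most $C\|\delta\|$, and the fluctuation is at most $Ct/C_0$ in $L^q$. These constants do not depend on $C_0$, so a large $C_0$ suffices.
- For $r=1$, the mean is $\mathrm{Id}-\hat\Sigma_{II}^{-1}\tilde\Sigma_{II}$. Both it and the fluctuation are $o(1)$.
- For $r\ge2$, we have $\|\Phi_{l,r}\|\le Ca^{r-1}\|\mathbb P_l[x_Ix_I^\top]\|$. The last factor is bounded in $L^q$, and $at\to0$.

This proves (S5). From here on, $C_0$ is absorbed into $C$.

**Step 4: the mean.** Let $\Psi(\mathcal T)$ be the value of a tree when each $\Phi_{l,r}$ is replaced by $\Phi_r$. Different vertices use independent folds, so multilinearity gives $E\hat\Psi(\mathcal T)=\Psi(\mathcal T)$. The numbers of children in a tree sum to $d=d(\mathcal T)$. Therefore (S4) and (S5) give
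$$|\Psi(\mathcal T)|\le C\epsilon^dt^2 .$$

Consider also trees in which every vertex, including the root, carries a map $\Phi_r$. Such a tree with $d$ vertices in total has value of norm at most $\epsilon^dt$. The sum $\bar v$ of all these values converges absolutely, and $\|\bar v\|\le t$. Since $|x^\top\bar v|\le at\le1$ when $\iota=1$, grouping by the degree of the root gives
$$\bar v=\sum_{r\ge0}\Phi_r[\bar v,\dots,\bar v]=\bar v+\hat\Sigma_{II}^{-1}\Gamma(\bar v).$$
Thus $\bar v=v^*$. The same grouping gives $\sum_{d(\mathcal T)\ge1}\Psi(\mathcal T)=h(v^*)$. By (2) and (3),
$$E\Delta=h(\delta)-h(v^*)+\sum_{d(\mathcal T)>K}\Psi(\mathcal T).$$
By (S1), the last sum is at most $Ct^24^{-K}\le C\tau^2K4^{-K}\le C\tau^2/G$ in absolute value. Together with (S3), this proves assertion 1.

**Step 5: the fluctuation.** Write $\hat\Psi(\mathcal T)-\Psi(\mathcal T)=\sum_{l=1}^dD_l$. In $D_l$, vertices before $l$ carry empirical maps, vertices after $l$ carry population maps, and vertex $l$ carries $\Phi_{l,r}-\Phi_r$. Given the other folds,
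$$D_l=u^\top(\Phi_{l,r}-\Phi_r)[v_1,\dots,v_r]$$
for fixed vectors $u,v_1,\dots,v_r$. The product $\|u\|\prod_i\|v_i\|$ is at most the product of the norms of the maps at all other vertices.

Conditionally, $D_l$ is a centred average of $|F_l|$ independent variables. Their sub-exponential norm is at most
$$Ca^{\max(r-1,0)}\|u\|\prod_i\|v_i\|\le Ct^{-r}\|u\|\prod_i\|v_i\| .$$
Use the scalar moment bound of S1, then (S4), (S5) and independence of the folds. This gives
$$\|D_l\|_{L^{q'}}\le C\epsilon^{d-1}t\,(q'/|F_l|)^{1/2}.$$
Since $|F_l|\ge N2^{-d}$,
$$\|\Delta-E\Delta\|_{L^{q'}}\le Ct(q'/N)^{1/2}\sum_{d\ge1}d\,(4\sqrt2\,\epsilon)^d\le Ct(q'/N)^{1/2}.$$
By (S1), this proves assertion 2. ∎

### S3. Proof of Theorem 2

There are $G(2R+2+J)$ blocks in total, and each is independent of the set $A$ supplied to it. Since $R\le p$ and $p^3GJe^{-cJ\Lambda}\to0$, the events of Lemma 1 and Theorem 1 hold for all blocks with probability tending to one. In each round we condition on the past and on the covariates in the current folds $F_0$, and we work on these events.

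Define
$$\omega_k=\sum_gn_g(\beta_k^{(g)})^2,\qquad\omega(A)=\max_{k\notin A}\omega_k,\qquad\omega^\circ(A)=\min\{\omega(A),J^3\Lambda G\},$$
where an empty maximum is zero. With $I_g=A\cup\tilde S_g$, sparsity and Lemma 1 give
$$\sum_gn_g\|\beta^{(g)}_{I_g^c}\|^2\le Cs\,\omega^\circ(A).$$

Let $\ell=R$ in the first $R$ rounds and $\ell=1$ otherwise. In subpopulation $g$ we have $\tau^2\le2\ell J^3s\Lambda/n_g$. For a fixed $k$, write
$$(\sqrt{n_g}\,\hat b_k^{(g)})_{g\le G}=\gamma+\mu+\varepsilon,$$
where $\gamma=(\sqrt{n_g}\beta_k^{(g)})_g$, the vector $\mu$ is the bias, and $\varepsilon$ is centred. Assertion 1 of Theorem 1 and $\Lambda/G\le L$ yield
$$\|\mu\|^2\le\frac{C\ell J^3\rho}{L+R}\{\omega^\circ(A)+\ell J^3L\}. \tag{S6}$$

The coordinates of $\varepsilon$ are independent, with $\|\varepsilon_g\|_{L^{q'}}\le CJ\sqrt{\ell q'}$ for $2\le q'\le q$. Because $q$ is even, we may symmetrize, expand the $q$th power, and compare each even moment with a Gaussian moment. For every fixed $u$ this gives
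$$\|u^\top\varepsilon\|_{L^q}\le CJ\sqrt{\ell q}\,\|u\| .$$
Use primes for the second block. The triangle inequality in $L^{q/2}$ bounds the $L^q$ norm of $\|\varepsilon'\|$ by $CJ\sqrt{\ell qG}$. Conditioning on $\varepsilon'$ then gives
$$\|\varepsilon^\top\varepsilon'\|_{L^q}\le CJ^2\ell q\sqrt G .$$

By Markov's inequality, each of $(\gamma+\mu)^\top\varepsilon'$, $(\gamma+\mu')^\top\varepsilon$ and $\varepsilon^\top\varepsilon'$ exceeds $J$ times its $L^q$ bound in absolute value with probability at most $J^{-q}$. The total failure probability over coordinates and rounds is at most $6p^2J^{-q}\to0$.

Now expand $W_k$, and use $\|\gamma\|^2=\omega_k$, Young's inequality and (S6). For all $k$,
$$|W_k-\omega_k|\le\tfrac12\omega_k+D,\qquad D=CJ^3\rho\,\frac\ell R\,\omega^\circ(A)+C\ell J^4L\sqrt G .$$
Let $A'$ be the updated set. If $k\in S\setminus A'$, there is some $k'\in A'\setminus S$, because $|A'|=s\ge|S|$. Then $\omega_k/2-D\le W_k\le W_{k'}\le D$. Since $J^3\rho\to0$,
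$$\omega(A')\le\frac{\ell}{4R}\,\omega^\circ(A)+\ell E_*,\qquad E_*=C_1J^4L\sqrt G, \tag{S7}$$
for a constant $C_1$.

Let $A_i$ be the set after round $i$. We show that $\omega(A_R)\le2RE_*$.

- If $R=K$, iterating (S7) gives $\omega(A_R)\le4^{-K}J^3\Lambda G+\frac43RE_*$. This suffices because $4^{-K}G\le1$ and $\Lambda\le2L\sqrt G$.
- If $R=s$, then (S7) shows that $\omega(A_i)$ strictly decreases while it exceeds $2RE_*$, and stays at most $2RE_*$ afterwards. The function $\omega(\cdot)$ takes at most $s$ positive values, so $s$ rounds suffice.

The last round has $\ell=1$, and (S7) gives $\omega(\hat S)\le\frac32E_*$. ∎

### S4. Proofs of Theorems 3 and 4

Condition on the initial estimators, the screening data, and the covariates in the final folds $F_0$. Fix any sequence of models and of realizations in the events above. It suffices to prove the conclusions along every such sequence, since the exceptional events have uniformly vanishing probability.

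Write
$$\xi_{gi}=\frac{\hat b_{gi}-\theta_g}{(J\hat v_g)^{1/2}}=\zeta_{gi}+\mu_{gi},\qquad\mu_{gi}=E\xi_{gi}.$$
The $\zeta_{gi}$ are independent and centred. By Theorem 1, $\hat v_g$ is of order $1/n_g$ and, uniformly in $g$,
$$\hat v_g\le(1+o(1))V_g,\qquad\|\zeta_{gi}\|_{L^8}\le C,\qquad\frac1J\sum_i\operatorname{Var}\zeta_{gi}\to1. \tag{S8}$$
The bound (S6) applies to the final blocks with $\ell=1$ and $A=\hat S$. With Theorem 2, it gives
$$\sum_{g,i}\mu_{gi}^2\le CJ^7\rho\sqrt G=o(\sqrt G). \tag{S9}$$

Let $\xi=(\xi_g)_g$, where $\xi_g=J^{-1/2}\sum_i\xi_{gi}$. Then
$$T_\bullet(\theta)=\|\Pi\xi\|^2-U .$$
Here $\Pi$ is the identity for significance. For homogeneity it is the projection orthogonal to $(\hat v_g^{-1/2})_g$. By (S8) and (S9), every sequence of nonrandom unit vectors $u$ satisfies
$$u^\top\xi=O_p(1)+o(G^{1/4}). \tag{S10}$$
Passing to a subsequence, we may assume that $G$ is constant or tends to infinity.

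*Constant $G$.* Since $J\to\infty$, Lyapunov's theorem shows that $\xi$ converges in law to a standard normal vector. The ratio $\hat w_g/\hat v_g$ is the sample variance of $\xi_{g1},\dots,\xi_{gJ}$, and it tends to one in probability. Hence $U\to0$ in probability. Along a further subsequence $\Pi$ converges, so $T_\bullet(\theta)$ converges in law to $\chi^2_{f_\bullet}$.

*Diverging $G$.* Direct calculation gives
$$\|\xi\|^2-U-G=\sum_g\frac1{J-1}\sum_{i\ne i'}\xi_{gi}\xi_{gi'} .$$
The matrix of this quadratic form has norm one. By (S9), replacing $\xi_{gi}$ with $\zeta_{gi}$ changes the form by $o_p(\sqrt G)$. The variables
$$Y_g=\frac1{J-1}\sum_{i\ne i'}\zeta_{gi}\zeta_{gi'}=\frac{(\sum_i\zeta_{gi})^2-\sum_i\zeta_{gi}^2}{J-1}$$
are independent and centred. By (S8), their variances tend uniformly to $2$. By Rosenthal's inequality, their fourth moments are bounded. Lyapunov's theorem applies to $\sum_gY_g$. By (S10), the projection $\Pi$ changes the statistic by $o_p(\sqrt G)$. Therefore $(T_\bullet(\theta)-f_\bullet)/\sqrt{2f_\bullet}$ is asymptotically standard normal, as is $(\chi^2_{f_\bullet}-f_\bullet)/\sqrt{2f_\bullet}$.

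In both cases the limit law is continuous, so the distribution functions converge uniformly. This proves Theorem 3.

For Theorem 4, put $\gamma=(\theta_g/\sqrt{\hat v_g})_g$ and $\hat\nu=\|\Pi\gamma\|^2$. By (S8), $\hat\nu\ge(1-o(1))\nu_\bullet$. Moreover,
$$T_\bullet(0)=T_\bullet(\theta)+\hat\nu+2(\Pi\gamma)^\top\xi .$$
Pass to a subsequence on which $\hat\nu/\sqrt G\to\hat b$ and $\nu_\bullet/\sqrt G\to b$, where $0\le b\le\hat b\le\infty$.

- If $\hat b=\infty$, then (S10) gives $T_\bullet(0)-f_\bullet=\hat\nu(1+o_p(1))$. The critical value is $f_\bullet+O(\sqrt G)$, so the power tends to one.
- If $\hat b<\infty$ and $G\to\infty$, the cross term is $o_p(\sqrt G)$. The standardized statistic converges to $N(\hat b/\sqrt2,1)$, and the ideal one converges to $N(b/\sqrt2,1)$.
- If $\hat b<\infty$ and $G$ is constant, the two limits are $\chi^2_{f_\bullet}(\hat b\sqrt G)$ and $\chi^2_{f_\bullet}(b\sqrt G)$.

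In each case our limiting power is at least the ideal one. ∎

### S5. Proof of Theorem 5

In this section $C$ is an absolute constant.

**(a)** It suffices to take $p=2$, since independent random signs with zero coefficients can be appended. Let $\varepsilon=G^{-1/5}$. In every subpopulation, let $x$ equal $(0,1)$ or $(1,\varepsilon)$ with probability $\frac12$ each. Take coefficients $(\theta,\gamma)\in[-1,1]\times[0,5]$. Condition 1 holds with an absolute constant. The two log-odds are $\gamma$ and $\phi=\theta+\varepsilon\gamma$.

One sample has $4^m$ possible outcomes $o$, with probabilities
$$P_{\gamma,\phi}(o)=f_o(\gamma)g_o(\phi),\qquad f_o(\gamma)=2^{-m}e^{k\gamma}(1+e^\gamma)^{-m_1}.$$
Here $m_1$ counts the observations with $x=(0,1)$, and $k\le m_1$ counts their successes. The function $g_o$ is a product of at most $m$ factors $\sigma$ or $1-\sigma$, so $|g_o'''|\le Cm^3$.

We construct a signed measure that annihilates the terms of order zero and one in $\varepsilon$. Put $w_k=e^{k/m}$ for $0\le k\le m$, and $\Omega(w)=\prod_{k=0}^m(w-w_k)$. Define
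$$Q(w)=\sum_{k=0}^m\frac{m^2}{2w_k^2\,\Omega'(w_k)^3}\,\frac{\Omega(w)^3}{w-w_k}=\sum_{i=0}^{3m+2}a_iw^i .$$
Near each $\zeta=k\in\{0,\dots,m\}$,
$$Q(e^{\zeta/m})=\tfrac12(\zeta-k)^2+O(|\zeta-k|^3).$$
Let $\varpi_0$ place mass $a_i$ at $i/m\in[0,5]$. Its Laplace transform is $Q(e^{\zeta/m})$. Consequently, for $0\le k\le m$, the integral $\int\gamma^re^{k\gamma}\,d\varpi_0$ equals $0,0,1$ for $r=0,1,2$.

Since $|w_k-w_l|\ge|k-l|/m$,
$$|\Omega'(w_k)|\ge k!\,(m-k)!/m^m\ge(2e)^{-m}.$$
Also $w_k\in[1,e]$, so $\sum_i|a_i|\le e^{Cm}$.

Set $d\varpi=\{(1+e^\gamma)/2\}^m\,d\varpi_0$, which has total variation at most $e^{Cm}$. The product $\{(1+e^\gamma)/2\}^mf_o(\gamma)$ is a polynomial in $e^\gamma$ of degree at most $m$. Hence
$$\int f_o\,d\varpi=\int\gamma f_o\,d\varpi=0,\qquad\int\gamma^2f_o\,d\varpi=f_o(0).$$
Taking $m_1=0$ shows that $\varpi$ has total mass zero. Expanding $g_o$ to second order gives
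$$\int P_{\gamma,\varepsilon\gamma}(o)\,d\varpi(\gamma)=\tfrac12\{P_{0,\varepsilon}(o)+P_{0,-\varepsilon}(o)\}-P_{0,0}(o)+O(\varepsilon^3e^{Cm}), \tag{S11}$$
because the main terms on both sides equal $f_o(0)g_o''(0)\varepsilon^2/2$ up to this error.

Write $\varpi=\varpi^+-\varpi^-$ and $B=1+\varpi^+(\mathbb R)=1+\varpi^-(\mathbb R)\le e^{Cm}$. Draw the coefficients independently across subpopulations from one of two priors.

- The null prior has $\theta=0$. The law of $\gamma$ is $B^{-1}$ times the sum of $\varpi^+$ and a unit mass at zero.
- The alternative prior gives mass $1/(2B)$ to each of $(\theta,\gamma)=(\pm\varepsilon,0)$. Its remaining mass is $\varpi^-/B$, placed on $\theta=0$.

By (S11), the two marginal probabilities of each outcome differ by at most $\varepsilon^3e^{Cm}$. The null probability is at least $4^{-m}/B$. The chi-squared divergence for one subpopulation is thus at most $\varepsilon^6e^{Cm}$. For all $G$ subpopulations it is at most
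$$\exp(G^{-1/5}e^{Cm})-1,$$
which tends to zero if $C_*$ is large. Every test therefore has asymptotically the same rejection probability under the two mixtures.

Under the alternative prior, with probability tending to one, each of the values $\pm\varepsilon$ is taken by at least $G/(4B)$ of the $\theta_g$. Since $V_g\le C/m$, on this event
$$\nu_{\rm hom}\ge G\varepsilon^2e^{-Cm}=G^{3/5}e^{-Cm}\ge G^{0.55}$$
for large $C_*$. This proves (a).

**(b)** Let $x_1$ and $\tilde y=2y-1$ be independent random signs. Let
$$x_{-1}=\gamma(x_1+\tilde y)+\varepsilon,\qquad \varepsilon\sim N(0,\mathrm{Id}_{p-1}),$$
with $\varepsilon$ independent of both signs. Bayes' formula gives a logistic model with $\beta=(-2\|\gamma\|^2,2\gamma)$. Condition 1 holds with an absolute constant when $\gamma$ has at most $s-1$ nonzero entries and $\|\gamma\|$ is small.

Under the null, take $\gamma=0$ in every subpopulation. Under the alternative, change only the first subpopulation. There, let $\gamma$ have equal positive entries on a uniformly random set of $s-1$ coordinates, with $\|\gamma\|^2=c_1/\sqrt m$. Choose $c_1>0$ so that $4c_1\sqrt m/(s-1)\le\frac14\log p$ for large $m$. Then $\theta_1=-2c_1/\sqrt m$, so $\nu_{\rm hom}$ is bounded away from zero.

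Let $\gamma'$ be an independent copy of $\gamma$, and let $H$ be the overlap of their supports. The null second moment of the likelihood ratio is at most
$$Ee^{4m\gamma^\top\gamma'}\le Ep^{H/4}\le\Big(1+\frac{s-1}{p-1}\,p^{1/4}\Big)^{s-1}\to1 .$$
The second inequality compares the hypergeometric and binomial moment generating functions. The limit uses $s\le p^{1/3}$ and $p\to\infty$, the latter being forced by the hypotheses. The total variation distance between the null and the mixture tends to zero, which proves (b). ∎

## References

1. Kim, H., Lee, E. R. & Park, S. Debiased inference for heterogeneous subpopulations in a high-dimensional logistic regression model. *Sci. Rep.* (2023). doi:10.1038/s41598-023-48903-x.
2. Zhang, C.-H. & Zhang, S. S. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* **76**, 217–242 (2014).
3. van de Geer, S., Bühlmann, P., Ritov, Y. & Dezeure, R. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Stat.* **42**, 1166–1202 (2014).
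4. Javanmard, A. & Montanari, A. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869–2909 (2014).
5. Cai, T. T., Guo, Z. & Ma, R. Statistical inference for high-dimensional generalized linear models with binary outcomes. *J. Am. Stat. Assoc.* **118**, 1319–1332 (2023).
6. Mitra, R. & Zhang, C.-H. The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electron. J. Stat.* **10**, 1829–1873 (2016).
7. Bellec, P. C. & Romon, G. Chi-square and normal inference in high-dimensional multi-task regression. arXiv:2107.07828 (2021).
8. Liu, M., Xia, Y., Cho, K. & Cai, T. Integrative high dimensional multiple testing with heterogeneity under data sharing constraints. arXiv:2004.00816 (2020).
9. Pesaran, M. H. & Yamagata, T. Testing slope homogeneity in large panels. *J. Econometrics* **142**, 50–93 (2008).
10. Guerre, E. & Wang, Y. Aggregating many estimators using estimated weights. arXiv:2609.19415 (2026).
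11. Mackey, L., Syrgkanis, V. & Zadik, I. Orthogonal machine learning: power and limitations. *Proc. ICML* (2018).
12. Bonhomme, S., Jochmans, K., Newey, W. K. & Weidner, M. Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842 (2026).
13. Chetverikov, D., Sørensen, J. R.-V. & Tsyvinski, A. Triple/double-debiased Lasso. arXiv:2603.20134 (2026).
14. Koltchinskii, V. & Li, M. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129 (2023).
15. Chang, W. & Kuchibhotla, A. K. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470 (2026).
16. Beyhum, J., Dhaene, G., Pakel, C. & Weidner, M. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037 (2026).
17. Negahban, S. N., Ravikumar, P., Wainwright, M. J. & Yu, B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Stat. Sci.* **27**, 538–557 (2012).
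18. Foucart, S. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.* **49**, 2543–2563 (2011).
19. Chen, S. X. & Qin, Y.-L. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Stat.* **38**, 808–835 (2010).
20. Lepski, O., Nemirovski, A. & Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* **113**, 221–253 (1999).
21. Boucheron, S., Lugosi, G. & Massart, P. *Concentration Inequalities* (Oxford University Press, 2013).
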